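\documentclass[a4paper,12pt]{article}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\g}{\operatorname{G}}
\newcommand{\ig}{\operatorname{IG}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Adaptive posterior contraction for Poisson point processes under the gamma Markov chain prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Bayesian estimation of the intensity of a Poisson point process on an interval from $n$ independent realisations. Gugushvili, van der Meulen, Schauer and Spreij (2018) obtained the optimal $L_2$ contraction rate $n^{-h/(2h+1)}$ for a histogram prior with independent gamma heights, provided that the number of bins $N$ is matched to the H\"older exponent $h\le1$. They left open the asymptotics of the gamma Markov chain prior, which they recommend in practice.

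We prove that this prior, with a polynomially tailed hyperprior on its coupling parameter, attains the optimal rate without knowledge of $h$, without a logarithmic factor, and for every $N$ between $n^{1/(2h+1)}$ and $\exp(n^{1/3})$. Regularity is needed only in an $L_2$ sense. For an exponential hyperprior and large $N$ we find the exact rate, which is slower by a power of $n$.

When the coupling parameter is selected by sample splitting, adaptation extends to $h\le3/2$. For a fixed coupling parameter we also obtain optimal pointwise and uniform rates, for $h\le2$ away from the boundary, and the limiting coverage of marginal credible intervals. The main tool is a finite-sample inequality showing that the posterior mean nearly solves the equations of the posterior mode.
\end{abstract}

\section{Introduction}

The law of a Poisson point process is specified by its intensity function, and piecewise constant priors with gamma heights give some of the simplest Bayesian methods for estimating it. If the heights are independent, all smoothing comes from the bin width, which has to be chosen with care. If they form a Markov chain, neighbouring bins share information, and the strength of the dependence can be learned from the data. In this paper we show that the second construction is rate-optimal and adaptive over a very wide range of bin widths.

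\subsection{Setting}

We observe $X^{(n)}=(X_1,\ldots,X_n)$, where the $X_i$ are independent Poisson point processes on $[0,1]$ with an unknown intensity $\lambda_0$. Any other bounded interval reduces to this one by rescaling. We ask how fast the posterior concentrates around $\lambda_0$ as $n\to\infty$. The benchmark is the minimax $L_2$ rate $n^{-h/(2h+1)}$ for $h$-H\"older intensities; see \citet{kutoyants98}.

\subsection{Literature overview}

Our starting point is \citet{gmss18}. Their Theorems 1 and 2 state that for a positive $h$-H\"older intensity, $0<h\le1$, and independent gamma heights on $N\asymp n^{1/(2h+1)}$ bins, the posterior mean and the posterior converge at the minimax rate. Building on \citet{cemgil07}, they also propose the gamma Markov chain (GMC) prior and a Gibbs sampler for it. They observe in simulations that it is insensitive to $N$, and name its frequentist asymptotics as a problem for future work. The survey by \citet{belomestny23} likewise gives rates for independent heights and numerical evidence for Markov chain priors. \citet{castillo21} treat dependent gamma histograms in survival analysis, but there too the number of bins is matched to the regularity.

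For other priors on intensities, \citet{belitser15} and \citet{kirichenko15} prove adaptive rates, with splines and Gaussian processes respectively. These results allow higher regularity than ours, but lose a logarithmic factor. \citet{giordano23} study intensities driven by covariates. \citet{dolera26} obtain minimax rates in Sobolev norms for Gaussian series priors matched to the regularity of the truth. In other models, \citet{gao16} achieve adaptation without logarithms by means of a specially designed block prior.

On the logarithmic scale the GMC prior is a random walk, so its closest relatives are Gaussian priors with a random scale. For these, adaptation over a limited range of regularities, and its failure beyond that range, are known from \citet{szabo13}, \citet{sniekers15a} and \citet{rousseau17}. See also \citet{bach21} on hyperpriors for penalised splines, and \citet{sniekers15b} on pointwise credible intervals under a Brownian motion prior in Gaussian regression. These works indicate which phenomena to expect, but their results do not cover the GMC prior.

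\subsection{Our contribution}

Our main result, Theorem \ref{thm:adapt}, answers the question of \citet{gmss18}. It gives the conclusions of both their theorems for one prior that does not depend on $h$, over a larger class of intensities, and with a constant in place of their diverging factor $M_n$ in the contraction radius. As far as we know, it is the first contraction theorem for this prior. It follows from a finite-sample bound for arbitrary hyperpriors (Theorem \ref{thm:oracle}) and is complemented by matching lower bounds (Theorem \ref{thm:lower}). Theorems \ref{thm:fixed} and \ref{thm:split} go beyond the restriction $h\le1$, and Theorem \ref{thm:bvm} identifies the limiting shape of the marginal posterior.

One difficulty is that tests control a distance of Hellinger type. For $h\le1/2$ this does not exclude narrow spikes with a large $L_2$-norm; cf.\ \citet{gine11}. We exclude them by an inequality specific to the GMC posterior (Lemma \ref{lem:balance}), which leads to a maximum principle for its moments. We also use the prior mass and testing argument of \citet{ghosal00} and the lower bound method of \citet{castillo08}. The idea of ruling out hyperparameters through small ball probabilities is that of \citet{rousseau17}.

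\subsection{Structure of the paper}

Section \ref{sec:gmc} defines the prior and states the results for the hierarchical posterior. Section \ref{sec:fixed} treats a fixed or empirically selected coupling parameter. Section \ref{sec:disc} is a discussion, and all proofs are in Appendix \ref{app}.

\subsection{Notation}

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the quantities $h,L,\alpha_1,\beta_1$ introduced below and, in asymptotic statements, on the other objects held fixed there. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The norm of $L_2[0,1]$ is $\|\cdot\|_2$, and $e_k$ is the $k$th unit vector of $\mathbb R^N$. By $\g(a,b)$ we mean the gamma law with shape $a$ and rate $b$, and by $\ig(a,b)$ the law of its reciprocal. The symbols $\pp$ and $\ee$ refer to the joint law of data generated under $\lambda_0$ and of a draw from the resulting posterior $\Pi_N(\cdot\mid X^{(n)})$. Thus $\pp(\lambda\in A)=\ee[\Pi_N(A\mid X^{(n)})]$. The posterior mean is $\hat\lambda$.

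\section{Gamma Markov chain prior}\label{sec:gmc}

\subsection{Likelihood}

Divide $[0,1]$ into $N$ consecutive bins $B_1,\ldots,B_N$ of equal length. Let $H_k$ be the total number of observed points in $B_k$, and put $w=n/N$. For $\lambda=\sum_k\psi_k\ind_{B_k}$ the likelihood is proportional to $\prod_k\psi_k^{H_k}e^{-w\psi_k}$, so it depends on the data only through $H=(H_1,\ldots,H_N)$.

\subsection{Prior}

We use the hierarchical prior of \citet{gmss18} without modification.

\begin{assump}\label{ass:prior}
Fix $\alpha_1,\beta_1>0$ and a probability measure $\pi$ on $(0,\infty)$. Under the prior $\Pi_N$ we have $\alpha\sim\pi$, and given $\alpha$ the sequence $\psi_1,\zeta_2,\psi_2,\ldots,\zeta_N,\psi_N$ is a Markov chain with
\[
\psi_1\sim\g(\alpha_1,\beta_1),\qquad
\zeta_k\mid\psi_{k-1}\sim\ig(\alpha,\alpha\psi_{k-1}),\qquad
\psi_k\mid\zeta_k\sim\g(\alpha,\alpha/\zeta_k).
\]
\end{assump}

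This assumption is in force throughout. We call $\alpha$ the coupling parameter. Larger values tie neighbouring heights more closely together.

\subsection{Posterior}

Put $\theta_k=\log\psi_k$ and $d_k=\theta_{k+1}-\theta_k$. Let $Y=H+\alpha_1e_1$, $w_1=w+\beta_1$, and $w_k=w$ for $k\ge2$. For fixed $\alpha$ and $y\in\mathbb R^N$ define
\begin{equation}\label{eq:density}
f_y(\theta)=\exp\Big(\sum_{k=1}^N(y_k\theta_k-w_k\psi_k)\Big)\prod_{k=1}^{N-1}\cosh(d_k/2)^{-2\alpha}.
\end{equation}

\begin{lemma}\label{lem:post}
Under the prior, given $\alpha$, the variables $\theta_1,d_1,\ldots,d_{N-1}$ are independent, and $d_k$ has density proportional to $\cosh(d/2)^{-2\alpha}$. Under the posterior, given $\alpha$, the vector $\theta$ has density proportional to $f_Y$, and $\sum_kw_k\psi_k\sim\g(\sum_kY_k,1)$.
\end{lemma}

We shall need to add or remove counts in one bin. Call $y$ \emph{regular} if $y=y'-pe_k$ for some $k$, where $y'$ has non-negative entries and $0\le p<\min(\alpha,\sum_jy'_j)$. For a vector $g$ with positive entries put
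\[
J_k(g)=\alpha\,\frac{g_{k+1}-g_k}{g_{k+1}+g_k}\quad(0<k<N),\qquad J_0(g)=J_N(g)=0 .
\]

\begin{lemma}\label{lem:balance}
If $y$ is regular, then $f_y$ is integrable. Let $E_y$ denote expectation under the normalised density, and let $m_k=m_k(y)=E_y\psi_k$. Then $\sum_{j=1}^N(w_jm_j-y_j)=0$ and
\begin{equation}\label{eq:balance}
\Big|J_k(m)-\sum_{j=1}^k(w_jm_j-y_j)\Big|\le1,\qquad k=1,\ldots,N-1 .
\end{equation}
\end{lemma}

The heights at the mode of $f_y$ satisfy \eqref{eq:balance} with zero on the right. So the posterior mean solves the equations of the mode up to an error of one count, whatever $n$, $N$, $\alpha$ and the data are. Higher moments reduce to means: since $m_k(y)=\int f_{y+e_k}/\int f_y$, for an integer $p\ge1$ we have
\begin{equation}\label{eq:moments}
E_Y\psi_k^p=\prod_{i=0}^{p-1}m_k(Y+ie_k),\qquad
E_Y\psi_k^{-p}=\prod_{i=1}^{p}m_k(Y-ie_k)^{-1},
\end{equation}
the latter provided that $p<\min(\alpha,\sum_jY_j)$.

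\subsection{Bayesian asymptotics}

\begin{assump}\label{ass:truth}
For some $L\ge1$ and $0<h\le1$, the intensity satisfies $1/L\le\lambda_0\le L$ and
\[
\int_0^{1-t}(\lambda_0(x+t)-\lambda_0(x))^2\dd x\le L^2t^{2h},\qquad0<t<1 .
\]
\end{assump}

Every positive $h$-H\"older function on $[0,1]$ satisfies this for some $L$. For $h\le1/2$ the assumption also admits jumps.

For $1\le K\le N$ put $a_K=nN/K^2$. A coupling parameter of size $a_K$ smooths about as much as a histogram with $K$ bins. Define
\begin{equation}\label{eq:eps}
\eps_n^2=\min_{K\in\{1,\ldots,N\}}\Big\{K^{-2h}+\frac{K+\log N-\log\pi([a_K,2a_K])}{n}\Big\}.
\end{equation}
In our first theorem the hyperprior is arbitrary and may depend on $n$ and $N$.

\begin{thm}\label{thm:oracle}
Let Assumption \ref{ass:truth} hold. There are $c,C>0$, depending only on $h,L,\alpha_1,\beta_1$, such that for all $n$, $N$ and $\pi$ with $\eps_n\le c$,
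\begin{gather*}
\ee\|\hat\lambda-\lambda_0\|_2^2\le\ee\|\lambda-\lambda_0\|_2^2\le C\eps_n^2,\\
\ee\big[\Pi_N(\|\lambda-\lambda_0\|_2\ge C\eps_n\mid X^{(n)})\big]\le Ce^{-c/\eps_n}.
\end{gather*}
\end{thm}

The hyperprior term in \eqref{eq:eps} is negligible under a mild tail condition.

\begin{assump}\label{ass:tail}
There are $c_\pi,C_\pi>0$ such that $\pi([a,2a])\ge c_\pi a^{-C_\pi}$ for all $a\ge1$.
\end{assump}

This holds for the half-Cauchy law and for all inverse gamma laws, including the L\'evy law $\ig(1/2,1/2)$ tried in \citet{gmss18}.

\begin{thm}\label{thm:adapt}
Let Assumptions \ref{ass:truth} and \ref{ass:tail} hold, and let $n^{1/(2h+1)}\lesssim N\le\exp(n^{1/3})$. Then there is a constant $M$ such that, as $n\to\infty$ and uniformly over the intensities in Assumption \ref{ass:truth},
\begin{gather*}
\ee\|\hat\lambda-\lambda_0\|_2^2\lesssim n^{-2h/(2h+1)},\\
\ee\big[\Pi_N(\|\lambda-\lambda_0\|_2\ge Mn^{-h/(2h+1)}\mid X^{(n)})\big]\to0 .
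\end{gather*}
\end{thm}

In particular, $N=n$ and the L\'evy hyperprior give the minimax rate for all $h\in(0,1]$ and all $L$ at once. With that many bins, independent gamma heights would each retain a posterior variance of order one.

\subsection{Choice of the hyperprior}

The next theorem shows that the hyperprior term in \eqref{eq:eps} cannot be dropped, and that Theorem \ref{thm:adapt} does not extend to $h>1$.

\begin{thm}\label{thm:lower}
Fix $\pi$ and an intensity $\lambda_0$ satisfying Assumption \ref{ass:truth}. Consider either of the following cases.
\begin{enumerate}
\item For some $\gamma>0$, both $-\log\pi([a,2a])$ and $-\log\pi([a,\infty))$ are of exact order $a^\gamma$ as $a\to\infty$. The sequence $K_n=(nN)^{\gamma/(2\gamma+1)}$ satisfies $n^{1/(2h+1)}\le K_n\le N$ and $K_n=o(n)$. Put $\delta_n=(K_n/n)^{1/2}$.
\item The conditions of Theorem \ref{thm:adapt} hold with $h=1$, and $\lambda_0$ is not almost everywhere constant. Put $\delta_n=n^{-1/3}$.
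\end{enumerate}
Then there are $c,C>0$ such that
\[
\ee\big[\Pi_N(c\delta_n\le\|\lambda-\lambda_0\|_2\le C\delta_n\mid X^{(n)})\big]\to1 .
\]
\end{thm}

Most examples in \citet{gmss18} use an exponential hyperprior, for which $\gamma=1$. With $N=n$ its rate is exactly $n^{-1/6}$ for every intensity with $h\ge1/4$, even a constant one. Insensitivity to the number of bins therefore depends on the right tail of $\pi$.

\section{Tuning the coupling parameter}\label{sec:fixed}

The limitation in Theorem \ref{thm:lower}(ii) comes from the way the posterior selects $\alpha$. In this section we fix
\[
\alpha=nNb^2,
\]
where $b$ plays the role of a bandwidth, and obtain faster rates from the same chain.

\subsection{Higher regularity and uniform rates}

\begin{assump}\label{ass:holder}
For some $L\ge1$ and $0<h\le2$ we have $1/L\le\lambda_0\le L$. If $h\le1$, then $\lambda_0$ is $h$-H\"older with constant $L$. If $h>1$, then $\lambda_0$ is differentiable, $|\lambda_0'|\le L$, and $\lambda_0'$ is $(h-1)$-H\"older with constant $L$.
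\end{assump}

\begin{thm}\label{thm:fixed}
Let Assumption \ref{ass:holder} hold and put
\[
\omega(x)=b^h+\frac{b^2}{b+\min(x,1-x)} .
\]
There are $c,C>0$ such that, if $1/n\le b\le c$ and $N\ge b^{-\max(h,1)}$, then for all $x\in[0,1]$,
\begin{gather}
\ee(\lambda(x)-\lambda_0(x))^2\le C\Big(\omega(x)^2+\frac1{nb}\Big),\label{eq:ptrisk}\\
\pp(|\lambda(x)-\lambda_0(x)|>t)\le Ce^{-cnbt^2}\qquad\text{for }C\omega(x)\le t\le c.\label{eq:pttail}
\end{gather}
\end{thm}

\begin{cor}\label{cor}
Let Assumption \ref{ass:holder} hold, let $N\ge n$, and let $D\subset[0,1]$ be a fixed closed interval.
\begin{enumerate}
\item Let $b\asymp n^{-1/(2h+1)}$. If $h\le3/2$ or $D\subset(0,1)$, then $\ee\int_D(\lambda-\lambda_0)^2\lesssim n^{-2h/(2h+1)}$ for large $n$.
\item Let $b=(\log n/n)^{1/(2h+1)}$ and $\log N\lesssim\log n$. If $h\le1$ or $D\subset(0,1)$, then for some $M$,
\[
\pp\Big(\sup_{x\in D}|\lambda(x)-\lambda_0(x)|>M(\log n/n)^{h/(2h+1)}\Big)\to0 .
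\]
\end{enumerate}
\end{cor}

Although its draws are piecewise constant, the posterior thus reaches the $L_2$ rate $n^{-3/8}$ on $[0,1]$ and $n^{-2/5}$ in the interior.

\subsection{Empirical selection of the coupling parameter}

Suppose that the data have been split into two halves $X^{(n)}$ and $(X_1',\ldots,X_n')$, and take $N=n$. Write $\Pi_b$ for the posterior given $X^{(n)}$ with $\alpha=nNb^2$, and $\hat\lambda_b$ for its mean. Let $\hat b$ minimise
\begin{equation}\label{eq:crit}
\int\|\lambda\|_2^2\dd\Pi_b(\lambda)-\frac2n\sum_{i=1}^n\int\hat\lambda_b\dd X_i'
\end{equation}
over the powers of $1/2$ in $[1/n,1]$. This is a hold-out form of the least squares criterion of \citet{rudemo82}, averaged over the posterior. It involves no unknown constants.

\begin{thm}\label{thm:split}
Let Assumption \ref{ass:holder} hold with any $h\le3/2$. Then, for large $n$,
\[
\ee\int\|\lambda-\lambda_0\|_2^2\dd\Pi_{\hat b}(\lambda)\lesssim n^{-2h/(2h+1)} .
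\]
\end{thm}

\subsection{Marginal credible intervals}

\begin{thm}\label{thm:bvm}
Let Assumption \ref{ass:holder} hold with $h\le1$, and fix $x\in(0,1)$. Let $N\ge n$, $\log N\lesssim\log n$ and $b=n^{-\tau}$, where $1/(2h+1)<\tau<1$. Put $\sigma_n^2=\lambda_0(x)^{3/2}/(\sqrt2\,nb)$. Then the posterior law of $(\lambda(x)-\hat\lambda(x))/\sigma_n$ converges weakly, in probability, to the standard normal law. Moreover, $(\hat\lambda(x)-\lambda_0(x))/\sigma_n$ is asymptotically normal with mean $0$ and variance $1/2$.
\end{thm}

Let $\Phi$ be the standard normal distribution function and $u>0$. By the theorem, the equal-tailed credible interval of level $2\Phi(u)-1$ has endpoints $\hat\lambda(x)\pm\sigma_n(u+o_{\pp}(1))$, so its coverage tends to $2\Phi(\sqrt2\,u)-1$. For a $95\%$ interval this is about $99.4\%$.

\section{Discussion}\label{sec:disc}

Our results support the use of the GMC prior with many bins, as long as the hyperprior has a heavy right tail. Replacing an exponential hyperprior by an inverse gamma one changes only the Metropolis--Hastings ratio for $\alpha$ in the sampler of \citet{gmss18}.

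Some questions remain. Our constants depend on a positive lower bound for $\lambda_0$, so vanishing intensities are not covered. The uniform rates and the coverage result concern a deterministic $\alpha$. Finally, Lemma \ref{lem:balance} uses the linear ordering of the bins, and an analogue for gamma Markov random fields would be of interest.

\appendix
\section{Proofs of the technical results}\label{app}

\subsection{The posterior given the coupling parameter}

\begin{proof}[Proof of Lemma \ref{lem:post}]
By Assumption \ref{ass:prior}, $\psi_{k+1}=\psi_kU_k/U_k'$, where all $U_k,U_k'$ are independent $\g(\alpha,1)$ variables, independent of $\psi_1$. The density of $\log(U_k/U_k')$ is proportional to $e^{\alpha d}(1+e^d)^{-2\alpha}=(2\cosh(d/2))^{-2\alpha}$. That of $\theta_1$ is proportional to $\exp(\alpha_1\theta_1-\beta_1\psi_1)$. Multiplication by the likelihood gives $f_Y$. Given the increments, $\sum_kw_k\psi_k=Ae^{\theta_1}$ for a constant $A$, and $\theta_1$ has posterior density proportional to $\exp(\theta_1\sum_kY_k-Ae^{\theta_1})$. This proves the last claim.
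\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:balance}]
Let $\theta^*=\max_j\theta_j$. Every coordinate of $\theta$ is at least $\theta^*-\sum_j|d_j|$, and $\cosh(d/2)\ge e^{|d|/2}/2$. Hence
\[
f_y(\theta)\le4^{\alpha N}\exp\Big(\theta^*\sum_jy_j-we^{\theta^*}-(\alpha-p)\sum_j|d_j|\Big).
\]
As $\sum_jy_j>0$ and $p<\alpha$, this is integrable, also after multiplication by any polynomial $\varphi$ in $\psi$. For such $\varphi$ and any direction $v$ in $\theta$-space, integration by parts gives
\begin{equation}\label{eq:ibp}
E_y[\partial_v\varphi+\varphi\,\partial_v\log f_y]=0 .
\end{equation}
Put $S_k=\sum_{j\le k}(w_j\psi_j-y_j)$. For $v=e_1+\dots+e_N$ we have $\partial_v\log f_y=-S_N$. Taking $\varphi=1$ gives $E_yS_N=0$. From now on let $\varphi=\psi_k+\psi_{k+1}$. The same direction gives $\cov(\varphi,S_N)=m_k+m_{k+1}$.

For $v=e_1+\dots+e_k$ we have $\partial_v\varphi=\psi_k$ and $\partial_v\log f_y=-S_k+\alpha\tanh(d_k/2)$. Since $\varphi\tanh(d_k/2)=\psi_{k+1}-\psi_k$, equation \eqref{eq:ibp} becomes $m_k+\alpha(m_{k+1}-m_k)=E_y[\varphi S_k]$, that is,
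\begin{equation}\label{eq:exact}
J_k(m)-E_yS_k=\frac{\cov(\varphi,S_k)-m_k}{m_k+m_{k+1}} .
\end{equation}

We now use the FKG inequality \citep{karlin80}: under a smooth positive density $f$ on $\mathbb R^N$ with $\partial_i\partial_j\log f\ge0$ for $i\ne j$, any two square integrable, coordinatewise non-decreasing functions have non-negative covariance. The density \eqref{eq:density} satisfies the condition because $\log\cosh$ is convex. The functions $\varphi$, $S_k$ and $S_N-S_k$ are non-decreasing, so
\[
0\le\cov(\varphi,S_k)\le\cov(\varphi,S_N)=m_k+m_{k+1}.
\]
Thus the right side of \eqref{eq:exact} lies in $[-1,1]$.
\end{proof}

Below, an \emph{interval} is a set of consecutive indices. For $I=\{i,\ldots,j\}$ define the residual
\[
R_I(y,g)=\sum_{l\in I}(y_l-w_lg_l)+J_j(g)-J_{i-1}(g).
\]
Lemma \ref{lem:balance} gives $|R_I(y,m(y))|\le2$. The following maximum principle says that any vector with small residuals is close to $m(y)$.

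\begin{lemma}\label{lem:compare}
Let $y$ be regular, $s\in\{-1,1\}$ and $0<\delta\le1/4$. Let $g$ satisfy $g_j\ge\mu>0$ and $|J_j(g)|\le\alpha/4$ for all $j$. Let $0<\ell\le N$, and assume that $\ell\le1$ or $\mu w\ell^2\le\alpha$. If
\[
sR_I(y,g)+2\le\delta\mu w(|I|+\ell)\quad\text{for every interval }I\ni k,
\]
then $s\log(m_k(y)/g_k)\le7\delta$.
\end{lemma}

\begin{proof}
Put $u_j=s\log(m_j/g_j)$ and $F_j=s(J_j(m)-J_j(g))$. Then $F_0=F_N=0$. With $x_j=sJ_j(g)/\alpha\in[-1/4,1/4]$ we have
\begin{equation}\label{eq:artanh}
u_{j+1}-u_j=2\artanh(x_j+F_j/\alpha)-2\artanh(x_j),\qquad0<j<N .
\end{equation}
In particular, $F_j$ has the sign of $u_{j+1}-u_j$.

We may assume that $u_k>4\delta$. Let $I^*=\{k_-,\ldots,k_+\}$ be the largest interval containing $k$ on which $u_l>4\delta$. Maximality gives $F_{k_--1}\ge0\ge F_{k_+}$. On $I^*$ we have $s(m_l-g_l)>\mu(1-e^{-4\delta})\ge2\delta\mu$. For $I=\{i,\ldots,j\}\ni k$,
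\[
s\sum_{l\in I}w_l(m_l-g_l)+F_{i-1}-F_j=sR_I(y,g)-sR_I(y,m)\le\delta\mu w(|I|+\ell).
\]
Consequently
\begin{equation}\label{eq:flux}
F_{i-1}-F_j<\delta\mu w(\ell-|I|)\qquad\text{whenever }k\in I\subset I^* .
\end{equation}
Taking $I=I^*$ shows that $1\le|I^*|<\ell\le N$. Hence $\mu w\ell\le\alpha/\ell$, and $k_+<N$ or $k_->1$.

Suppose that $k_+<N$. Taking $i=k_-$ in \eqref{eq:flux} gives $F_j/\alpha\ge-\delta/\ell\ge-1/4$ for $k\le j\le k_+$. The function $2\artanh$ is increasing, with derivative at most $3$ on $[-1/2,1/2]$. So \eqref{eq:artanh} gives $u_{j+1}-u_j\ge-3\delta/\ell$ for these $j$. There are fewer than $\ell$ of them, whence $u_k\le u_{k_++1}+3\delta\le7\delta$.

If instead $k_->1$, take $j=k_+$ in \eqref{eq:flux}. This gives $F_{i-1}/\alpha\le\delta/\ell$ for $k_-\le i\le k$, and in the same way $u_k\le u_{k_--1}+3\delta\le7\delta$.
\end{proof}

Write $\lambda_{0,j}=N\int_{B_j}\lambda_0$, $\xi_j=H_j-w\lambda_{0,j}$ and $\xi(I)=\sum_{j\in I}\xi_j$. For $0<z\le L$, $t>0$ and any $k$,
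\begin{equation}\label{eq:noise}
\pp\big(|\xi(I)|>zw|I|+t\text{ for some interval }I\ni k\big)\le4e^{-zt/(2L)} .
\end{equation}
Indeed, for $u=z/L\le1$ we have $\log\ee e^{\pm u\xi_j}\le Lwu^2=uzw$. So $\exp\{u(\pm\xi(I)-zw|I|)\}$ is a supermartingale as $I$ grows to the right from $k$, and also as it grows to the left from $k-1$. The maximal inequality at level $e^{ut/2}$, applied to these four supermartingales, gives \eqref{eq:noise}.

Call $\kappa\in[1,n]$ \emph{admissible} for $\alpha$ if $\kappa\le w$ or $\kappa^2\le\alpha w$. The next lemma excludes spikes.

\begin{lemma}\label{lem:spike}
If $\lambda_0\le L$, then for every hyperprior, every $k$ and every $\kappa\in[1,n]$,
\[
\ee\big[\psi_k^2\,\ind\{\psi_k>24L\}\,\ind\{\kappa\text{ is admissible for }\alpha\}\big]\le Ce^{-c\kappa}.
\]
\end{lemma}

\begin{proof}
Let $S=2+\max_{I\ni k}(\sum_{j\in I}Y_j-2Lw|I|)_+$. It does not depend on $\alpha$, and \eqref{eq:noise} with $z=L$ gives $\pp(S>2+\alpha_1+t)\le4e^{-t/2}$.

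Fix the data, an $\alpha$ for which $\kappa$ is admissible, and an integer $p\ge1$. Let $g$ be constant, equal to $\mu=\max\{2L,16(S+p)^2/\kappa^2\}$, and let $\ell=\kappa/(w\sqrt\mu)$. Admissibility gives the conditions on $\ell$ in Lemma \ref{lem:compare}. For $0\le i<p$ and $I\ni k$,
\[
R_I(Y+ie_k,g)+2\le S+p\le\kappa\sqrt\mu/4=\mu w\ell/4 .
\]
That lemma, with $s=1$ and $\delta=1/4$, gives $m_k(Y+ie_k)\le e^{7/4}\mu\le6\mu$. By \eqref{eq:moments}, $E_Y\psi_k^p\le(6\mu)^p$.

If $S\le\kappa/8$, take $p=\lfloor\kappa/8\rfloor\ge2$. Then $\mu=2L$, and $E_Y[\psi_k^2\ind\{\psi_k>24L\}]\le(24L)^22^{-p}$. If $S>\kappa/8$, take $p=2$ to get $E_Y\psi_k^2\le CS^4$. Since $\ee[S^4\ind\{S>\kappa/8\}]\le Ce^{-c\kappa}$, the lemma follows.
\end{proof}

\subsection{Estimates for the prior}

For $1\le K\le N$, group the bins into $K$ consecutive blocks $A_1,\ldots,A_K$, each made of $\lfloor N/K\rfloor$ or $\lceil N/K\rceil$ bins. Each block has length between $1/(2K)$ and $2/K$. Let $\bar\lambda$ be the function obtained by averaging $\lambda$ over each block. Put $\nu_j(\lambda)=n\int_{A_j}\lambda$ and
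\begin{equation}\label{eq:DK}
D_K(\lambda)=\sum_{j=1}^K\big(\nu_j(\lambda)^{1/2}-\nu_j(\lambda_0)^{1/2}\big)^2
=n\|\bar\lambda^{1/2}-\bar\lambda_0^{1/2}\|_2^2\le nL\|\lambda-\lambda_0\|_2^2 .
\end{equation}

\begin{lemma}\label{lem:prior}
Let Assumption \ref{ass:truth} hold and let $1\le K\le\min(n,N)$.
\begin{enumerate}
\item For a sufficiently large $C$, the set $\mathcal B=\{\lambda\ge1/C,\ \|\lambda-\lambda_0\|_2^2\le C(K/n+K^{-2h})\}$ satisfies $\Pi_N(\mathcal B\mid\alpha)\ge\exp\{-C(K+nK^{-2h})\}$ for all $\alpha\in[a_K,2a_K]$.
\item If $8\le K\le cn$ and $0<r\le6$, then for all $\alpha>0$,
\[
\Pi_N(D_K(\lambda)\le r^2K\mid\alpha)\le2^K\big(Cr\sqrt{\alpha/a_K}\big)^{K/8}.
\]
\item If $\alpha\ge1$, $0<t\le1$ and $I$ is an interval, then
\[
\Pi_N\big(\max_{k\in I}\theta_k-\min_{k\in I}\theta_k\ge t\mid\alpha\big)\le2\exp\{-\alpha t^2/(48|I|)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
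Given $\alpha$, an increment $d_k$ is symmetric, has a log-concave density, and has moment generating function
\begin{equation}\label{eq:mgf}
u\mapsto\frac{\Gamma(\alpha+u)\Gamma(\alpha-u)}{\Gamma(\alpha)^2}=\prod_{i\ge0}\Big(1-\frac{u^2}{(\alpha+i)^2}\Big)^{-1},\qquad|u|<\alpha .
\end{equation}
Its variance $2\sum_{i\ge0}(\alpha+i)^{-2}$ is at least $2/\alpha$, and is at most $4/\alpha$ if $\alpha\ge1$.

(i) Put $\sigma=(K/n)^{1/2}\le1$, and note that $a_K\ge1$. Assign $\theta_k-\theta_{k-1}$ to the block containing $B_k$. The variances in one block sum to at most $8\sigma^2$. By Kolmogorov's inequality, the partial sums in a block stay in $[-4\sigma,4\sigma]$ with probability at least $1/2$. By symmetry, with probability at least $1/4$ they do so and the total has a prescribed sign. Going through the blocks in turn, prescribe the sign opposite to that of the current value of $\theta_k-\theta_1$. This keeps $|\theta_k-\theta_1|\le4\sigma$ at the ends of the blocks, and therefore
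\begin{equation}\label{eq:ball}
\Pi_N\big(\max_k|\theta_k-\theta_1|\le8\sigma\mid\alpha\big)\ge4^{-K}.
\end{equation}

Next we move the centre of this ball. Let $c_j$ be the value of $\log\bar\lambda_0$ on $A_j$, and put $c_0=c_1$. By Assumption \ref{ass:truth}, the integral of $(\lambda_0(x)-\lambda_0(x'))^2$ over $\{|x-x'|\le4/K\}$ is at most $CK^{-1-2h}$. Jensen's inequality on the sets $A_j\times A_j$ and $A_{j-1}\times A_j$ gives
\begin{equation}\label{eq:approx}
\|\bar\lambda_0-\lambda_0\|_2^2\le CK^{-2h},\qquad\sum_{j=1}^K(c_j-c_{j-1})^2\le CK^{1-2h}.
\end{equation}
Let $\vartheta\in\mathbb R^N$ pass from $c_{j-1}$ to $c_j$ in equal steps along the bins of $A_j$, and let $v$ be its vector of increments. By \eqref{eq:approx},
\[
|v|^2\le CK^{2-2h}/N,\qquad\Big\|\sum_ke^{\vartheta_k}\ind_{B_k}-\lambda_0\Big\|_2^2\le CK^{-2h}.
\]
Let $q$ be the joint density of the increments. The Hessian of $-\log q$ is at most $\alpha/2$ times the identity. As in the classical shift inequality for Gaussian measures, it follows that
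\[
\tfrac12\{q(d+v)+q(d-v)\}\ge\{q(d+v)q(d-v)\}^{1/2}\ge q(d)e^{-\alpha|v|^2/4}.
\]
Integrate this over the symmetric set in \eqref{eq:ball}. As $q$ is even and $\alpha\le2a_K$, we obtain
\[
\Pi_N\big(\max_k|(\theta_k-\theta_1)-(\vartheta_k-\vartheta_1)|\le8\sigma\mid\alpha\big)\ge4^{-K}\exp(-CnK^{-2h}).
\]
Independently, $|\theta_1-\vartheta_1|\le\sigma$ with probability at least $c\sigma\ge cn^{-1/2}$. On the intersection of the two events $\max_k|\theta_k-\vartheta_k|\le9\sigma\le9$, so $\lambda\in\mathcal B$. Since $K+nK^{-2h}\ge n^{1/3}$, the factor $cn^{-1/2}$ can be absorbed in the exponent.

(ii) If $D_K(\lambda)\le r^2K$, then $|\nu_j(\lambda)^{1/2}-\nu_j(\lambda_0)^{1/2}|\le3r$ for all but at most $K/9$ indices $j$. We have $\nu_j(\lambda_0)\ge n/(2LK)$ and $K\le cn$, so for these $j$ also $|\log\nu_j(\lambda)-\log\nu_j(\lambda_0)|\le Cr\sigma$. Put
\[
W_i(\lambda)=\log\{\nu_{3i}(\lambda)/\nu_{3i-2}(\lambda)\},\qquad1\le i\le\lfloor K/3\rfloor .
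\]
Then $|W_i(\lambda)-W_i(\lambda_0)|\le Cr\sigma$ for at least $\lfloor K/3\rfloor-K/9\ge K/8$ values of $i$.

Given $\alpha$, the $W_i(\lambda)$ depend on disjoint sets of increments, so they are independent. Each is the sum of the increments from the last bin of $A_{3i-2}$ to the first bin of $A_{3i}$, plus an independent term determined by the increments inside these two blocks. The sum has a log-concave density and variance at least $N/(K\alpha)$. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation \citep[Lemma 5.5]{lovasz07}. So $W_i(\lambda)$ has a density bounded by $(K\alpha/N)^{1/2}$, and each of the events above has probability at most $Cr\sqrt{\alpha/a_K}$. If this number exceeds one, there is nothing to prove. Otherwise a union bound over the at most $2^K$ sets of indices $i$ gives the claim.

(iii) For $\alpha\ge1$ and $|u|\le\alpha/2$, the product \eqref{eq:mgf} is at most $e^{3u^2/\alpha}$. An oscillation of $t$ forces some partial sum of the increments within $I$ to reach $t/2$ in absolute value. Apply Doob's exponential inequality with $u=\pm\alpha t/(12|I|)$.
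\end{proof}

\subsection{The hierarchical posterior}

We use the following fact. If $U_1,\ldots,U_K$ are independent and non-negative with $\Pr(U_j>x)\le2e^{-x}$ for all $x>0$, then each $e^{U_j/2}$ has mean at most $3$. Hence, for $Q\ge K$,
\begin{equation}\label{eq:sum}
\Pr\Big(\sum_jU_j>9Q\Big)\le3^Ke^{-9Q/2}\le e^{-3Q}.
\end{equation}
The tail condition holds for $(P^{1/2}-\nu^{1/2})^2$ when $P$ is Poisson with mean $\nu$. This follows from Chernoff's bound and the inequality $z\log(z/\nu)-z+\nu\ge(z^{1/2}-\nu^{1/2})^2$.

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Write $\eps=\eps_n$. By \eqref{eq:eps}, $\eps\ge n^{-1/3}$, so that $n\eps^2\ge1/\eps$. Also $\log N\le n\eps^2$.

\emph{Step 1: from the prior to the posterior.} Let $\Lambda(\lambda)$ be the likelihood ratio of $H$ under $\lambda$ and $\lambda_0$, and put $Z=\int\Lambda\dd\Pi_N$. Let $\mathcal B$ be the set of Lemma \ref{lem:prior}(i) for a minimiser in \eqref{eq:eps}, which is at most $n\eps^2\le n$. Then $\Pi_N(\mathcal B)\ge e^{-Cn\eps^2}$, and for fixed $\lambda\in\mathcal B$,
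\[
\ee[1/\Lambda(\lambda)]=\exp\Big(w\sum_k\frac{(\psi_k-\lambda_{0,k})^2}{\psi_k}\Big)\le e^{Cn\eps^2}.
\]
By Jensen's inequality, $1/Z\le\Pi_N(\mathcal B)^{-2}\int_{\mathcal B}\Lambda^{-1}\dd\Pi_N$. So $\ee[1/Z]\le e^{C_1n\eps^2}$ for a constant $C_1\ge4$.

Let $\widetilde\Pi$ be the law of $(\alpha,\lambda,H)$ when $(\alpha,\lambda)$ is drawn from the prior and $H$ is generated under $\lambda$. By Bayes' formula and Markov's inequality, for every $Q\ge C_1n\eps^2$ and every event $\mathcal A$ concerning $(\alpha,\lambda,H)$,
\begin{equation}\label{eq:transfer}
\pp(\mathcal A)\le\pp(Z<e^{-2Q})+e^{2Q}\widetilde\Pi(\mathcal A)\le e^{-Q}+e^{2Q}\widetilde\Pi(\mathcal A).
\end{equation}
From now on let $Q=\lceil C_1n\eps^2\rceil$, and use $K=\min(Q,N)$ blocks. This $K$ is at least the minimiser in \eqref{eq:eps}, so $K^{-2h}\le\eps^2$. Taking $\eps$ small makes $Q$ large and $Q/n$ small.

\emph{Step 2: block averages.} Let $P_j$ be the number of points in $A_j$. By \eqref{eq:sum}, the sum $\sum_j(P_j^{1/2}-\nu_j(\lambda_0)^{1/2})^2$ exceeds $9Q$ with $\pp$-probability at most $e^{-3Q}$. The same holds under $\widetilde\Pi$ with $\lambda$ in place of $\lambda_0$. The triangle inequality and \eqref{eq:transfer} give
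\begin{equation}\label{eq:coarse}
\pp(D_K(\lambda)>36Q)\le3e^{-Q}.
\end{equation}
Define a metric $\rho$ by $\rho(\lambda,\lambda')^2=\int\min(|\log(\lambda/\lambda')|,1)^2$. For $s>0$ and $t\ge1/L$ we have $\min(|\log(s/t)|,1)\le C|s^{1/2}-t^{1/2}|$. Hence, by \eqref{eq:DK} and \eqref{eq:approx}, $D_K(\lambda)\le36Q$ implies $\rho(\bar\lambda,\lambda_0)\le C\eps$.

\emph{Step 3: fluctuations within blocks.} By Lemma \ref{lem:prior}(ii) with $r=6$, there is a constant $\eta\in(0,1]$ such that, whenever $8\le K\le cn$,
\[
\Pi_N(D_K(\lambda)\le36K,\ \alpha<\eta^2a_K)\le e^{-3K}.
\]
Put $\kappa=\eta n/Q\asymp\eps^{-2}$. For small $\eps$ we have $1\le\eta\kappa\le\kappa\le n$. We claim that
\begin{equation}\label{eq:good}
\pp\big(\rho(\lambda,\lambda_0)\le C\eps\text{ and $\kappa$ is admissible for }\alpha\big)\ge1-Ce^{-Q}.
\end{equation}
If $Q>N$, then $\bar\lambda=\lambda$ and $\kappa\le w$, so Step 2 proves the claim.

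Suppose that $Q\le N$, so that $K=Q$. By the choice of $\eta$, \eqref{eq:transfer} and \eqref{eq:coarse}, we have $\pp(\alpha<\eta^2a_K)\le5e^{-Q}$. If $\alpha\ge\eta^2a_K$, then $\kappa^2\le\alpha w$ and $\alpha\ge\eta\kappa\ge1$. Let $o_j$ be the oscillation of $\log\lambda$ on $A_j$. Under the prior, given such an $\alpha$, the variables
\[
U_j=\frac{\eta^2n}{96K}\min(o_j,1)^2
\]
are independent, and by Lemma \ref{lem:prior}(iii) they satisfy the tail condition for \eqref{eq:sum}. So \eqref{eq:transfer} gives $\pp(\alpha\ge\eta^2a_K,\ \sum_jU_j>9Q)\le2e^{-Q}$. When $\sum_jU_j\le9Q$,
\[
\rho(\lambda,\bar\lambda)^2\le\frac2K\sum_j\min(o_j,1)^2\le CQ/n\le C\eps^2 .
\]
Together with Step 2 this proves \eqref{eq:good}.

\emph{Step 4: the $L_2$-norm.} Put $V=\int\lambda^2\ind\{\lambda>24L\}$. Since $\lambda_0\le L$,
\begin{equation}\label{eq:split}
\|\lambda-\lambda_0\|_2^2\le(24L)^2\rho(\lambda,\lambda_0)^2+V .
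\end{equation}
Where $\kappa$ is admissible, we bound $V$ by Lemma \ref{lem:spike}. Elsewhere we use $V\le N(\int\lambda)^2$. Here $\int\lambda\le n^{-1}\sum_kw_k\psi_k$, so Lemma \ref{lem:post} gives $\ee(\int\lambda)^4\le n^{-4}\ee(\sum_kY_k+3)^4\le C$. By \eqref{eq:good} and the Cauchy--Schwarz inequality,
\[
\ee V\le Ce^{-c\kappa}+CNe^{-Q/2}\le Ce^{-c/\eps^2}+Ce^{-n\eps^2}\le Ce^{-c/\eps}.
\]
As $\rho\le1$, \eqref{eq:good} and \eqref{eq:split} now give $\ee\|\lambda-\lambda_0\|_2^2\le C\eps^2$. Jensen's inequality gives the bound for $\hat\lambda$. Finally, $\pp(V>\eps^2)\le C\eps^{-2}e^{-c/\eps}$, which together with \eqref{eq:good} and \eqref{eq:split} yields the contraction bound with a smaller $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
Take $K=\min(N,\lfloor n^{1/(2h+1)}\rfloor)\asymp n^{1/(2h+1)}$ in \eqref{eq:eps}. Then $1\le a_K\le nN$, so
\[
\log N-\log\pi([a_K,2a_K])\lesssim1+\log(nN)\lesssim n^{1/3}\lesssim K .
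\]
Thus $\eps_n\asymp n^{-h/(2h+1)}$, and Theorem \ref{thm:oracle} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In case (i) let $K=\lfloor K_n\rfloor$, so that $a_K^\gamma\asymp K$. In case (ii) let $K=\min(N,\lfloor n^{1/3}\rfloor)$. In both cases $K\asymp n\delta_n^2\to\infty$, and \eqref{eq:eps} gives $n\eps_n^2\lesssim K$. The upper bound follows from Theorem \ref{thm:oracle}. Moreover, \eqref{eq:transfer} holds with $Q$ equal to a fixed multiple of $K$.

For $0<r\le1$ let $\mathcal D=\{\|\lambda-\lambda_0\|_2^2\le r^2K/(Ln)\}$. We first show that, for a large constant $A$ not depending on $r$ and for large $n$,
\[
\Pi_N(\lambda\in\mathcal D,\ \alpha>Aa_K)\le2e^{-3Q}.
\]
In case (i) this follows from $\pi([Aa_K,\infty))\le e^{-cA^\gamma K}$. In case (ii), $\lambda_0$ has a positive $L_2$-distance from the constants, whereas a function whose logarithm oscillates by less than $t$ satisfies $\|\lambda-\int\lambda\|_2\le(e^t-1)\int\lambda$. So there is $t_0\in(0,1]$ such that, for large $n$, $\log\lambda$ oscillates by at least $t_0$ for all $\lambda\in\mathcal D$. Since $a_K/N=n/K^2\ge K$, Lemma \ref{lem:prior}(iii) bounds the probability by $2\exp(-AKt_0^2/48)$, as required.

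Next, by \eqref{eq:DK} and Lemma \ref{lem:prior}(ii),
\[
\Pi_N(\lambda\in\mathcal D,\ \alpha\le Aa_K)\le2^K(Cr\sqrt A)^{K/8}\le e^{-3Q}
\]
for a small constant $r$. Now \eqref{eq:transfer} gives $\pp(\lambda\in\mathcal D)\le4e^{-Q}\to0$.
\end{proof}

\subsection{A fixed coupling parameter}

Throughout this subsection $\kappa=nb$, $\ell=Nb$, and $B_k$ is the bin containing $x$. Thus $w\ell=\kappa$ and $\alpha=w\ell^2\ge\kappa$, and $\kappa$ is admissible for $\alpha$.

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Put $h_1=\min(h,1)$. Extend $\lambda_0$ beyond the endpoints, by constants if $h\le1$ and by its tangent lines if $h>1$. Let $\tilde\lambda$ be its convolution with a fixed smooth symmetric probability density, rescaled to have support $[-b,b]$. Then
\[
|\tilde\lambda-\lambda_0|\le Cb^h,\qquad|\tilde\lambda'|\le Cb^{h_1-1},\qquad|\tilde\lambda''|\le Cb^{h-2}.
\]
Let $g_j=N\int_{B_j}\tilde\lambda$. We have $|g_j-\lambda_{0,j}|\le Cb^h$. Also $|g_k-\lambda_0(x)|\le Cb^h$, because $N^{-h_1}\le b^h$. For small $b$ we have $g_j\ge\mu:=1/(2L)$ and
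\[
|J_j(g)|\le C\alpha b^{h_1-1}/N=C\kappa b^{h_1}\le\alpha/4 .
\]
For $1<j<N$, since $2h_1\ge h$,
\[
|J_j(g)-J_{j-1}(g)|\le C\alpha N^{-2}(b^{h-2}+b^{2h_1-2})\le Cwb^h .
\]
If an interval $I\ni k$ contains $1$ or $N$, then $w|I|\ge n\min(x,1-x)$, and so $\kappa b^{h_1}\le\omega(x)(w|I|+\kappa)$. Summing over $j\in I$, we obtain for every interval $I\ni k$,
\begin{equation}\label{eq:resid}
|R_I(Y,g)|\le|\xi(I)|+C+C\omega(x)(w|I|+\kappa).
\end{equation}

Let $\max(\omega(x),1/\kappa)\le z\le c$ and $p=\lfloor z\kappa\rfloor\ge z\kappa/2$. By \eqref{eq:noise}, outside an event of probability $4e^{-\kappa z^2/(2L)}$ we have $|\xi(I)|\le z(w|I|+\kappa)$ for all $I\ni k$. Suppose that this holds. Then $\sum_jY_j\ge n/L-2zn>p$ and $p<\alpha$, so $Y+ie_k$ is regular for $|i|\le p$. By \eqref{eq:resid} there is a constant $C_2$ with
\[
|R_I(Y+ie_k,g)|+2\le C_2z\,\mu w(|I|+\ell),\qquad I\ni k,\quad|i|\le p .
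\]
For small $c$, Lemma \ref{lem:compare} applies with $\delta=C_2z$ and both signs. It gives
\begin{equation}\label{eq:close}
|\log(m_k(Y+ie_k)/g_k)|\le7C_2z,\qquad|i|\le p .
\end{equation}
By \eqref{eq:moments}, $E_Y(\psi_k/g_k)^{\pm p}\le e^{7C_2zp}$. By Markov's inequality, the posterior probability that $|\log(\psi_k/g_k)|>8C_2z$ is at most $2e^{-C_2zp}$. Therefore
\[
\pp(|\lambda(x)-\lambda_0(x)|>Cz)\le Ce^{-c\kappa z^2}.
\]
For $z<1/\kappa$ this bound is trivial, as then $\kappa z^2<1$. This proves \eqref{eq:pttail}.

Integrating \eqref{eq:pttail} gives $\ee\min(|\lambda(x)-\lambda_0(x)|,c)^2\le C(\omega(x)^2+1/\kappa)$. Furthermore,
\[
(\lambda(x)-\lambda_0(x))^2\le C\min(|\lambda(x)-\lambda_0(x)|,c)^2+\psi_k^2\ind\{\psi_k>24L\},
\]
so \eqref{eq:ptrisk} follows from Lemma \ref{lem:spike}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The conditions of Theorem \ref{thm:fixed} hold for large $n$. We have $\int_0^1\omega^2\lesssim b^{2h}+b^3$. If $h\le1$ or $D\subset(0,1)$, then also $\omega\lesssim b^h$ on $D$. For (i), integrate \eqref{eq:ptrisk}. For (ii), apply \eqref{eq:pttail} with $t=M'b^h$ at one point of $D$ in each bin that meets $D$. The union bound is $CNe^{-cM'^2\log n}$, which tends to zero for large $M'$. Within a bin, $\lambda$ is constant and $\lambda_0$ varies by at most $Cb^h$.
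\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:split}]
Put $r_b^2=\int\|\lambda-\lambda_0\|_2^2\dd\Pi_b(\lambda)$. Let $b_*\asymp n^{-1/(2h+1)}$ be a grid point, so that $\ee r_{b_*}^2\lesssim n^{-2h/(2h+1)}$ by Corollary \ref{cor}. Define $\mathbb G(f)=n^{-1}\sum_i\int f\dd X_i'-\int f\lambda_0$. For fixed $f$ it has mean zero and variance at most $L\|f\|_2^2/n$. With the convention $0/0=0$, let
\[
U=\max_b\frac{|\mathbb G(\hat\lambda_b-\hat\lambda_{b_*})|}{\|\hat\lambda_b-\hat\lambda_{b_*}\|_2}.
\]
Conditioning on $X^{(n)}$ and summing over the grid gives $\ee U^2\lesssim\log n/n$. The criterion \eqref{eq:crit} equals $r_b^2-\|\lambda_0\|_2^2-2\mathbb G(\hat\lambda_b)$, and $\|\hat\lambda_b-\lambda_0\|_2\le r_b$. Hence $r_{\hat b}^2-r_{b_*}^2\le2U(r_{\hat b}+r_{b_*})$, that is, $r_{\hat b}\le r_{b_*}+2U$. Squaring and taking expectations finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bvm}]
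Here $\ell\ge\kappa=n^{1-\tau}$ and $\kappa b^{2h}\to0$. Put $\lambda_*=\lambda_0(x)$ and $z=M(\log n/\kappa)^{1/2}$. For large $M$, \eqref{eq:noise} and a union bound show that, with probability tending to one, $|\xi(I)|\le z(w|I|+\kappa)$ for all intervals $I$. We work on this event, with $y=Y+ie_k$, $|i|\le z\kappa$, and $m=m(y)$. All error terms are uniform over the event and over $i$. Since $\omega\le2b^h\le z$ for large $n$, the argument for \eqref{eq:close} applies at every index and gives $\max_j|m_j-\lambda_{0,j}|\le Cz$.

We first linearise \eqref{eq:balance}. Put $s_j=\sum_{l\le j}(w_lm_l-y_l)$, so that $s_0=s_N=0$ and $|J_j(m)-s_j|\le1$. Over any $\lfloor\ell\rfloor$ consecutive steps, $m_j$ changes by at most $Cz$. Among these steps there is thus one with $J_j(m)\le C\alpha z/\ell=C\kappa z$ and one with $J_j(m)\ge-C\kappa z$. Over the same steps $s_j$ varies by at most $C\kappa z$. It follows that $|J_j(m)|\le C\kappa z$ for all $j$.

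Put $v_j=m_j-\lambda_*$ and $A=\alpha/(2\lambda_*)$. By H\"older continuity, $|v_j|\le Cz(1+|j-k|/\ell)$. As $\kappa z^2=M^2\log n$,
\begin{equation}\label{eq:linear}
A(v_{j+1}-v_j)=J_j(m)\Big(1+\frac{v_j+v_{j+1}}{2\lambda_*}\Big)=s_j+O\big((1+|j-k|/\ell)\log n\big).
\end{equation}
Let $q\in(0,1)$ solve $A(1-q)^2=wq$. Put $G_j=q^{|j-k|}$ for $j\in\mathbb Z$, and $T=w(1+q)/(1-q)$. Then $1-q\sim\sqrt{2\lambda_*}/\ell$ and $T\sim\kappa\sqrt{2/\lambda_*}$, so $\sigma_n^2\sim\lambda_*/T$. Direct calculation gives
\[
A(2G_j-G_{j-1}-G_{j+1})=T\ind\{j=k\}-wG_j .
\]
Multiply \eqref{eq:linear} by $G_{j+1}-G_j$, sum over $0<j<N$, and sum by parts on both sides. The boundary terms are $O(\alpha e^{-c/b})=o(1)$ because $x\in(0,1)$. Also $\sum_j|G_{j+1}-G_j|(1+|j-k|/\ell)\le C$. We obtain
\[
Tv_k-w\sum_{j=1}^NG_jv_j=\sum_{j=1}^NG_j(y_j-w_jm_j)+O(\log n).
\]
Since $w\sum_jG_j|\lambda_{0,j}-\lambda_*|\le C\kappa b^h=o(\kappa^{1/2})$, this reads
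\begin{equation}\label{eq:expand}
m_k(Y+ie_k)=\lambda_*+\frac{W+i}{T}+o(\kappa^{-1/2}),\qquad W=\sum_{j=1}^NG_j\xi_j .
\end{equation}

The variable $W$ is centred, with variance $w\sum_jG_j^2\lambda_{0,j}\sim\lambda_*T/2\to\infty$. Its higher cumulants are bounded by its variance, because $0\le G_j\le1$. So it is asymptotically normal, and \eqref{eq:expand} with $i=0$ proves the claim about $\hat\lambda(x)=m_k(Y)$.

By \eqref{eq:expand} and $z^2=o(\kappa^{-1/2})$,
\[
\log\frac{m_k(Y+ie_k)}{m_k(Y)}=\frac{i}{\lambda_*T}+o(\kappa^{-1/2}).
\]
So \eqref{eq:moments} gives $\log E_Y(\psi_k/m_k(Y))^p=p^2/(2\lambda_*T)+o(1)$ for integers $p=O(\kappa^{1/2})$ of either sign. Thus the posterior moment generating function of $(\lambda_*T)^{1/2}\log(\psi_k/m_k(Y))$ approaches $e^{t^2/2}$, locally uniformly on a grid whose mesh tends to zero. By convexity it converges at every $t$, so this variable is asymptotically standard normal under the posterior. The delta method and $m_k(Y)\to\lambda_*$ complete the proof.
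\end{proof}

\end{document}
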